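\documentclass[reqno]{amsart}
\usepackage{amssymb,amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\nd}{\mathsf{nd}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inj}{\mathrm{inj}}

\begin{document}

\begin{abstract}
This paper asks how large an abstraction of a nonlinear stochastic network must be if it is to be certified by a stochastic simulation function. We consider discrete-time systems of arbitrary dimension, with Gaussian noise and a bounded scalar input and output, in which each output is $L$-Lipschitz in each earlier input and noise sample. Dissipativity-type compositionality conditions yield such a bound. The concrete and abstract noises may be coupled, and the precision $\psi$ bounds the initial value of the simulation function and its expected growth in one step. For small $\psi$ and $2\le L\le e^{1/\psi}$, we prove that the worst-case dimension of a Lipschitz abstraction lies between $\exp(L^{c/\psi})$ and $\exp((L/\psi)^{C/\psi})$. For fixed $L$ it is therefore $\exp\exp(\psi^{-1+o(1)})$. The upper bound is independent of the size of the network and needs no equitable partition or other matching condition. It is attained by a finite abstraction coded in binary coordinates, and rests on a compression of Gaussian noise that respects the order of time. Without a bound on $L$, a tower of exponentials is necessary. The lower bound holds for every coupling of the noises, already for a cascade of linear subsystems with a Lipschitz output map. It gives $n$-dimensional networks whose dimension cannot be reduced by more than a factor $O((\log\log n)^2)$ at precision $c/\log\log n$.
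\end{abstract}

\title[Worst-Case Dimension of Abstractions]{The Worst-Case Dimension of Simulation-Based Abstractions for Lipschitz Networks with Gaussian Noise is Doubly Exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}
Formal controller synthesis is out of reach for large networks of stochastic systems unless the network is first replaced by a smaller model. A controller designed for this abstraction is then refined to the network, and a stochastic simulation function bounds the error of the refinement. Lavaei, Soudjani, and Zamani \cite{LSZ} construct such functions from dissipativity properties of the subsystems, and reduce a nonlinear network from $222$ dimensions to $3$. Their construction needs geometric conditions on the subsystems and a matching condition on the interconnection, which in their example is an equitable partition of the graph. This leaves open the question on which the scope of the method depends. Does every such network have an abstraction whose dimension is governed by the required precision and not by the size of the network, and if so, how large is that dimension?

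For \emph{continuous-time} systems, stochastic simulation functions go back to \cite{JP}. Compositional constructions appear in \cite{ZRM} and, without noise, in \cite{ZA}. The matching condition is relaxed in \cite{SAZ} at the price of a residual error. Abstractions whose states are input sequences avoid gridding the state space \cite{ZTA}, but they are non-probabilistic and their precision is limited by the noise.

For \emph{discrete-time} systems, grids achieve any precision with a number of states exponential in the concrete dimension \cite{SA}. Couplings of the concrete and abstract transitions are used in \cite{HSA}, and \cite{SSS} is a recent compositional construction. A rate-distortion lower bound is proved in \cite{DG} for partitions that must reproduce the state trajectory; it does not address a network observed through a few outputs. Finally, bounds independent of the concrete dimension follow from the compactness of spaces of probabilistic behaviors \cite{DGJP,vBW,BBP}. That argument passes from a finite set to a net of its probability distributions once per time step, and so gives a tower of exponentials.

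In this paper, we answer the question for systems with Gaussian noise and bounded inputs and outputs, whose outputs are Lipschitz in the input and noise samples. The results go beyond those above in three ways. First, we show that the tower collapses: a dimension doubly exponential in the inverse precision always suffices, whatever the topology and the number of subsystems (Theorem~\ref{thm:upper}). Second, we show that a doubly exponential dimension is necessary, even with one scalar output and an arbitrary coupling of the noises (Theorem~\ref{thm:lower}). This bound applies to all Lipschitz reduced-order models and all finite ones, and it covers the simulation relations of \cite{HSA} as well. Third, the top exponents of the two bounds agree up to a logarithmic factor, and up to a constant factor when the Lipschitz constant lies between the inverse precision and its exponential (Theorem~\ref{thm:main}). The results describe the limits of the method. They do not give a practical algorithm, and our abstractions are not built subsystem by subsystem.

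The proofs borrow several ideas. We measure errors in the nested distance \cite{Ver,PP}. Substituting a random linear image of a short vector for a long Gaussian vector is the device of Ghazi, Kamath, and Raghavendra \cite{GKR}, and using hypercontractivity to sample exponentially small sets is an idea of Klartag and Regev \cite{KR}. What is added here is a recursion that makes the substitution accurate at every level of conditioning. The example behind the lower bound is a Gaussian tensor analogue of the split-word processes of Vershik and Smorodinsky \cite{Ver,Smo}. Replacing their choice of a subword by a tensor contraction is what keeps the Lipschitz constant bounded.

\section{Discrete-Time Stochastic Control Systems}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of the entries of a vector, matrix, or tensor, $\|\cdot\|_{\mathrm{op}}$ for the spectral norm, and $\|\cdot\|_\infty$ for the maximum norm. The injective norm $\|z\|_{\inj}$ of $z\in\R^{n_1}\otimes\dots\otimes\R^{n_k}$ is the maximum of $\langle z,v_1\otimes\dots\otimes v_k\rangle$ over unit vectors $v_i$. A Gaussian vector, matrix, or tensor always has independent standard normal entries. The letters $c,C$ denote positive absolute constants that may change from line to line.

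\subsection{Preliminaries}
We use the following standard facts \cite{OD,Vsh}.
\begin{itemize}
\item[(G1)] If $\xi,\xi'$ are jointly Gaussian vectors with cross-covariance $\beta I$, then $\PP\{\xi\in A,\xi'\in A\}\le\PP\{\xi\in A\}^{2/(1+|\beta|)}$ for every Borel set $A$ (hypercontractivity).
\item[(G2)] An $\ell$-Lipschitz function of a Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. The expected maximum of $k$ such centered variables, however dependent, is at most $\ell\sqrt{2\log k}$.
\item[(G3)] A Gaussian tensor satisfies $\EE\|z\|_{\inj}\le\sum_i\sqrt{n_i}$. This is the Sudakov--Fernique inequality, since $1-\prod_i\beta_i\le\sum_i(1-\beta_i)$ for $\beta_i\in[-1,1]$.
\item[(G4)] A Gaussian vector $\xi\in\R^p$ satisfies $\PP\{\|\xi\|<\sqrt p/2\}\le e^{-p/4}$.
\end{itemize}

\subsection{Discrete-Time Stochastic Control Systems}
A discrete-time stochastic control system (dt-SCS) is a tuple $\Sigma=(X,U,\varsigma,f,Y,h)$ of Borel spaces, Borel maps, and an i.i.d.\ noise sequence $\varsigma$, evolving as
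\[
x(k+1)=f(x(k),\nu(k),\varsigma(k)),\qquad y(k)=h(x(k)).
\]
Throughout, $Y=[0,1]^q$. An unbounded output can be saturated outside the region relevant to the specification and rescaled.

\begin{definition}\label{def:class}
Let $L,m,q\ge1$. The class $\mathcal C(L,m,q)$ consists of all dt-SCS with $X=\R^n$, $U=[0,1]^m$, Gaussian noise in $\R^p$, and continuous $f$ and $h$, such that any two runs from a common initial state satisfy
\begin{equation}\label{eq:lip}
\|y(k)-y'(k)\|_\infty\le L\sum_{j<k}\big(\|\nu(j)-\nu'(j)\|_\infty+\|\varsigma(j)-\varsigma'(j)\|\big)
\end{equation}
for all $k$ and all values of the inputs and noises. The dimensions $n$ and $p$ are arbitrary.
\end{definition}

\section{Stochastic Simulation Functions and the Dimension of Abstractions}

We use the simulation functions of \cite[Definition 3.3]{LSZ}, and let the joint law of the two noises be chosen freely.

\begin{definition}\label{def:ssf}
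Let $\Sigma$ and $\widehat\Sigma=(\hat X,\hat U,\hat\varsigma,\hat f,Y,\hat h)$ be dt-SCS. A Borel function $V:X\times\hat X\to\R_{\ge0}$ is a stochastic simulation function (SSF) from $\widehat\Sigma$ to $\Sigma$ with constant $\psi$ if
\begin{equation}\label{eq:ssf1}
\|h(x)-\hat h(\hat x)\|_\infty\le V(x,\hat x),
\end{equation}
and there are an input $\nu$ and a coupling of $\varsigma$ and $\hat\varsigma$, both Borel functions of $(x,\hat x,\hat\nu)$, such that
\begin{equation}\label{eq:ssf2}
\EE\,V\big(f(x,\nu,\varsigma),\hat f(\hat x,\hat\nu,\hat\varsigma)\big)\le V(x,\hat x)+\psi
\end{equation}
for all $x,\hat x,\hat\nu$. If, in addition, for every $x$ there is $\hat x$ with $V(x,\hat x)\le\psi$, then $\widehat\Sigma$ is an abstraction of $\Sigma$ with precision $\psi$.
\end{definition}

\begin{remark}\label{rem:def}
The definition in \cite{LSZ} has a decay term $-\kappa(V)$ on the right of \eqref{eq:ssf2}. Omitting it only strengthens our lower bound. The function in our upper bound satisfies $V\le1$, so $\kappa(s)=\psi s$ can be inserted by doubling $\psi$. The input term of \cite{LSZ} is counted as part of $\psi$.

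Some dependence between the noises is needed for the question to make sense. If they are independent, then $2\psi\ge\EE\|y(1)-\hat y(1)\|_\infty\ge\frac12\EE\|y(1)-y'(1)\|_\infty$, where $y'$ is an independent copy of $y$.

If $\mathcal R$ is a simulation relation in the sense of \cite{HSA}, with output deviation $\epsilon$ and probability at most $\delta$ of leaving $\mathcal R$ in one step, then $V=\epsilon+\mathbf 1_{\mathcal R^c}$ is an SSF with constant $\delta$.
\end{remark}

Dimension has no meaning without regularity, because $\R^n$ is Borel isomorphic to $\R$.

\begin{definition}\label{def:reg}
A dt-SCS $\widehat\Sigma$ is $\Lambda$-regular of dimension $d$ if $\hat X\subseteq\R^d$ and, for all $\hat x,\hat x',\hat\nu$,
\begin{align*}
\|\hat h(\hat x)-\hat h(\hat x')\|_\infty&\le\Lambda\|\hat x-\hat x'\|_\infty,\\
\EE\|\hat f(\hat x,\hat\nu,\hat\varsigma)-\hat f(\hat x',\hat\nu,\hat\varsigma)\|_\infty&\le\Lambda\|\hat x-\hat x'\|_\infty,\\
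\min_{v\in\R^d}\EE\|\hat f(\hat x,\hat\nu,\hat\varsigma)-v\|_\infty&\le\Lambda .
\end{align*}
\end{definition}

Every Lipschitz model with additive Gaussian noise is regular for some $\Lambda$. A system with at most $2^d$ states is $1$-regular of dimension $d$ once its states are labeled by points of $\{0,1\}^d$.

Let $d^*(L,\psi)$ be the least $d$ such that every system in $\mathcal C(L,1,1)$ has a $2$-regular abstraction with precision $\psi$ and dimension at most $d$. The value $2$ is unimportant, since our lower bound loses only a factor $\log\Lambda$. The main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\psi_0>0$ such that, for $0<\psi\le\psi_0$ and $2\le L\le e^{1/\psi}$,
\[
\exp\big(L^{c/\psi}\big)\le d^*(L,\psi)\le\exp\big((L/\psi)^{C/\psi}\big).
\]
The same bounds hold for the worst-case number of bits in the state of a finite abstraction. In particular, $d^*=\exp\exp(\psi^{-1+o(1)})$ for fixed $L$ as $\psi\to0$, and $d^*=\exp(L^{\Theta(1/\psi)})$ for $1/\psi\le L\le e^{1/\psi}$.
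\end{theorem}

The two bounds are developed in Sections~\ref{sec:upper} and~\ref{sec:lower}. All proofs are in the Appendix.

\section{Size-Independent Abstractions for Interconnected Systems}\label{sec:upper}

\subsection{Dissipative Networks}
Consider subsystems
\[
x_i(k+1)=g_i(x_i(k),w_i(k))+B_i\nu(k)+R_i\varsigma_i(k),\qquad y_{2i}=h_{2i}(x_i),
\]
for $i=1,\dots,N$, with continuous $g_i,h_{2i}$, independent Gaussian noises, and $\nu\in[0,1]^m$. They are interconnected by $[w_1;\dots;w_N]=M[y_{21};\dots;y_{2N}]$.

\begin{proposition}\label{prop:net}
Suppose there are matrices $\tilde M_i\succ0$, supply rates $\mathsf s_i$, and weights $\mu_i>0$ such that
\[
\|\tilde M_i^{1/2}(g_i(x_i,w_i)-g_i(x_i',w_i'))\|^2\le\|\tilde M_i^{1/2}(x_i-x_i')\|^2+\mathsf s_i(w_i-w_i',y_{2i}-y_{2i}')
\]
for all arguments, and $\sum_i\mu_i\mathsf s_i((Mv)_i,v_i)\le0$ for all $v$. Put $|x|^2=\sum_i\mu_ix_i^T\tilde M_ix_i$ and $B=[B_1;\dots;B_N]$. If $h:\R^n\to Y$ satisfies $\|h(x)-h(x')\|_\infty\le L_h|x-x'|$, then the network belongs to $\mathcal C(L,m,q)$ with
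\[
L=\max\Big\{1,\ L_h\max_i\sqrt{\mu_i}\,\|\tilde M_i^{1/2}R_i\|_{\mathrm{op}},\ L_h\max_{\|\nu\|_\infty\le1}|B\nu|\Big\}.
\]
\end{proposition}

For quadratic supply rates, the condition on $M$ is the matrix inequality of \cite[Theorem 4.2]{LSZ} with $G=I$. The matching equality of that theorem is not required. The local noises enter $L$ through a maximum and not through a sum.

\subsection{Compression of the Noise}
A \emph{tree of depth $j$} is a bounded continuous map $F:E_1\times\dots\times E_j\to\R^r$. Each $E_t$ is either a Euclidean space with the Gaussian law or a finite set with the uniform law. The \emph{nested distance} between trees of equal depth is $\|F-F'\|_\infty$ for $j=0$, and otherwise
\begin{equation}\label{eq:nd}
\nd(F,F')=\inf_\pi\int\nd\big(F(e,\cdot),F'(e',\cdot)\big)\,\pi(de,de'),
\end{equation}
where $\pi$ ranges over the couplings of the laws on $E_1$ and $E_1'$. Induction on the depth gives three properties.
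\begin{itemize}
\item[(N1)] The function $\nd$ is a pseudometric, by the gluing lemma.
\item[(N2)] If the first $t$ factors of the two domains agree, then the diagonal coupling gives $\nd(F,F')\le\EE\,\nd(F(e_{\le t},\cdot),F'(e_{\le t},\cdot))$. For equal domains, $\nd(F,F')\le\EE\|F-F'\|_\infty$.
\item[(N3)] If $\|F_1(e)-F_1'(e')\|_\infty\le\|F_2(e)-F_2'(e')\|_\infty+\epsilon$ for all full argument lists $e,e'$, then $\nd(F_1,F_1')\le\nd(F_2,F_2')+\epsilon$.
\end{itemize}
The integrand in \eqref{eq:nd} is continuous, by (N1) and (N2) in depth $j-1$ and dominated convergence.

Let $\mathcal F(j,L,r)$ be the set of trees $F:(\R^p)^j\to[0,1]^r$, with $p$ arbitrary, whose components are $L$-Lipschitz in each of the $j$ arguments.

\begin{theorem}\label{thm:compress}
Let $T,L,r\ge1$ and $0<\eta\le1/2$, and set
\begin{equation}\label{eq:D}
\ell=\log(2r/\eta),\qquad D=\lceil(\pi TL\ell/\eta)^2\rceil,\qquad d=2^{(13D)^{T+1}}.
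\end{equation}
There is a set of at most $2^d$ trees of depth $T$ such that every $F\in\mathcal F(T,L,r)$ is within nested distance $11T\eta$ of one of them.
\end{theorem}

The proof replaces the noise vectors by random linear images of sign vectors, starting from the last one. If the later noises have been replaced by $S$ signs, then the future is close to a polynomial of degree $D$ in these signs, and is described by $S^{O(D)}$ bits. The law of such a description can be reproduced with a number of signs quadratic in its length. Each time step thus raises $S$ to a power, where the compactness argument exponentiates it.

\subsection{Construction of the Abstraction}

\begin{theorem}\label{thm:upper}
Let $\Sigma\in\mathcal C(L,m,q)$ and $0<\psi\le1$. Then $\Sigma$ has an abstraction with precision $\psi$, input set $\hat U=U$, and at most $2^d$ states, where
\[
d\le\exp\big((2mqL/\psi)^{C/\psi}\big).
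\]
The SSF satisfies $V\le1$, and the interface is $\nu=\hat\nu$.
\end{theorem}

\begin{remark}
The proof uses \eqref{eq:lip} only for $k\le\lceil4/\psi\rceil$, so stability is not essential. If $f$ and $h$ merely have Lipschitz constants bounded independently of $n$ and $p$, then one may take $L=e^{O(1/\psi)}$. This gives $d\le\exp\exp(O(\psi^{-2}))$ for fixed $m$ and $q$.
\end{remark}

\section{A Class of Networks without Small Abstractions}\label{sec:lower}

\subsection{A Random Tensor Read One Level at a Time}
Fix integers $J,b\ge1$. Put $K_0=2^{44}$ and, for $j=1,\dots,J$,
\begin{equation}\label{eq:K}
p_j=\lfloor K_{j-1}^{1/4}\rfloor,\qquad b_j=\min\{b,p_j\},\qquad K_j=K_{j-1}\,p_j^{\,b_j}.
\end{equation}
Then $p_1=2^{11}$, $p_{j+1}\ge2p_j$, and $p_j\ge K_{j-1}^{1/5}$. Consequently
\begin{equation}\label{eq:growth}
\log K_j\ge(1+b_j/5)\log K_{j-1},\qquad\log p_j\ge(6/5)^j.
\end{equation}

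Let $\xi_0\in\R$, $\xi_j\in(\R^{p_j})^{b_j}$ for $1\le j\le J$, and $\xi_{J+1}\in\R^{K_J}$ be independent Gaussian vectors. Normalize the $b_j$ blocks of $\xi_j$ to unit vectors, and let $a_j$ be their tensor product. Regard elements of $\R^{K_j}$ as $K_{j-1}\times p_j^{\,b_j}$ matrices, and set
\[
z_J=\xi_{J+1},\qquad z_{j-1}=z_ja_j\quad(j=J,\dots,1).
\]
Each $z_j$ is Gaussian. We encode $z_0$ in the law of a scalar. Let $\sigma$ be the saturation to $[-1,1]$, let $\mathsf t(s)=\max\{0,\min\{s,1-s\}\}$, and let $\Phi$ be the normal distribution function. Define
\[
\varphi(z,u)=u+\frac1{K_0}\sum_{i=1}^{K_0}\sigma(z^{(i)})\,\mathsf t(K_0u-i+1),\qquad\tilde y=\varphi(z_0,\Phi(\xi_0)),
\]
where $z^{(i)}$ is the $i$th entry of $z\in\R^{K_0}$. The map $\varphi(z,\cdot)$ is nondecreasing from $[0,1]$ onto $[0,1]$.

\begin{lemma}\label{lem:H}
There are an absolute constant $C_1\ge1$ and a function $H$ with values in $[0,1]$ such that $\PP\{H(\xi_0,\dots,\xi_{J+1})\ne\tilde y\}\le e^{-400}$ and
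\[
|H(\xi)-H(\xi')|\le C_1b^{3/2}\sum_{j=0}^{J+1}\|\xi_j-\xi_j'\|\qquad\text{for all }\xi,\xi'.
\]
\end{lemma}

\subsection{The Network and the Lower Bound}
Let $\varsigma=[\varsigma^0;\dots;\varsigma^{J+1}]$ be Gaussian, with $\varsigma^j$ of the same dimension as $\xi_j$. For $\lambda,\theta\in(0,1]$, let $\Sigma(J,b,\lambda,\theta)$ be the cascade
\begin{equation}\label{eq:cascade}
\begin{aligned}
x_0(k+1)&=\varsigma(k),\qquad x_i(k+1)=\lambda x_{i-1}(k)\quad(1\le i\le J+1),\\
y&=\theta H\big(x_0^0,\lambda^{-1}x_1^1,\dots,\lambda^{-(J+1)}x_{J+1}^{J+1}\big),
\end{aligned}
\end{equation}
where superscripts select blocks and the input has no effect. Its dimension is at most $2(J+2)K_J$, and it satisfies \eqref{eq:lip} with constant $\theta C_1b^{3/2}$. A large tensor enters the state first, and later noise samples decide how it is read. The next theorem shows that an abstraction has to store a comparable amount of information.

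\begin{theorem}\label{thm:lower}
Let $\widehat\Sigma$ be $\Lambda$-regular of dimension $d$, with $\Lambda\ge2$, and let $V$ be an SSF from $\widehat\Sigma$ to $\Sigma(J,b,\lambda,\theta)$ with constant $\psi$. Put $c_0=1/(800K_0)$. If
\begin{equation}\label{eq:small}
V(x,\hat x)+(J+2)\psi\le c_0\theta
\end{equation}
for a single pair $(x,\hat x)$, then
\[
d\ge\frac{c\,K_J}{J\log(\Lambda/\theta)}.
\]
\end{theorem}

\begin{remark}
The proof uses \eqref{eq:small} only to obtain $\EE|y(J+2)-\hat y(J+2)|\le c_0\theta$. If the left side of \eqref{eq:ssf1} is replaced by $\alpha(|h(x)-\hat h(\hat x)|)$ with $\alpha\in\mathcal K_\infty$, as in \cite{LSZ}, then by Markov's inequality the theorem holds with $\frac12c_0\theta\,\alpha(\frac12c_0\theta)$ on the right of \eqref{eq:small}.
\end{remark}

\begin{remark}\label{rem:tower}
Take $\theta=1$, $J=\lfloor c_0/\psi\rfloor-3$, and $b$ so large that $b_j=p_j$ for all $j\le J$. Then $p_{j+1}\ge2^{p_j}$, and the required dimension is a tower of height proportional to $1/\psi$. A bound on $L$ is therefore necessary for the collapse in Theorem~\ref{thm:upper}.
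\end{remark}

\section{Probability of Satisfaction for Temporal Logic Properties}

Because its interface is the identity, the abstraction of Theorem~\ref{thm:upper} transfers policies in both directions. Let $\mathsf A\subseteq Y^{T_d+1}$ be a Borel set of output trajectories, for example those satisfying a syntactically co-safe linear temporal logic formula within the horizon $T_d$. With distances in the maximum norm, let $\mathsf A^{\varepsilon}$ be the set of trajectories at distance at least $\varepsilon$ from the complement of $\mathsf A$. Let $\mathsf A^{-\varepsilon}$ be the set at distance less than $\varepsilon$ from $\mathsf A$. Write $P_x(\mathsf A)$ and $\hat P_{\hat x}(\mathsf A)$ for the suprema of the satisfaction probabilities over randomized, history-dependent policies that observe the full state.

\begin{corollary}\label{cor:ltl}
Let $\Sigma\in\mathcal C(L,m,q)$ and $\varepsilon,\delta\in(0,1]$. Let $\widehat\Sigma$ be given by Theorem~\ref{thm:upper} with $\psi=\varepsilon\delta/(T_d+1)$. For every $x$ there is $\hat x$ such that, for all $\mathsf A$,
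\[
\hat P_{\hat x}(\mathsf A^{\varepsilon})-\delta\le P_x(\mathsf A)\le\hat P_{\hat x}(\mathsf A^{-\varepsilon})+\delta .
\]
\end{corollary}

The transfer argument is that of \cite[Section 6]{LSZ} and \cite{HSA}. The new content is the size of the abstraction.

\section{Case Study}

Let $\mathcal L$ be the Laplacian of any undirected graph, and let $\tau>0$ be at most the reciprocal of its maximum degree. Consider
\[
x(k+1)=(I-\tau\mathcal L)\zeta(x(k))+\mathbf 1\nu(k)+\varsigma(k),
\]
where $\zeta$ applies a $1$-Lipschitz function at each node. The output is the state of one node, saturated to $[0,1]$. The matrix $I-\tau\mathcal L$ is stochastic, so the dynamics are nonexpansive in the maximum norm and the network lies in $\mathcal C(1,1,1)$. Theorem~\ref{thm:upper} gives one bound for all graphs, with or without an equitable partition.

The cascade \eqref{eq:cascade} shows that the dissipativity conditions alone cannot guarantee a small abstraction. It has the form of Proposition~\ref{prop:net} with $g_i(x_i,w_i)=w_i$, $y_{2i}=x_i$, $\tilde M_i=I$, $\mu_i=1$, $\mathsf s_i(w,v)=\|w\|^2-\|v\|^2$, and $\|M\|_{\mathrm{op}}=\lambda$.

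\begin{corollary}\label{cor:case}
\leavevmode
\begin{itemize}
\item[(i)] For infinitely many $n$ there is an $n$-dimensional system in $\mathcal C(1,1,1)$ for which every $\Lambda$-regular abstraction, $\Lambda\ge2$, with precision $c/\log\log n$ has
\[
d\ge\frac{c\,n}{(\log\log n)^2\log\Lambda}.
\]
In contrast, for large $n$, every system in $\mathcal C(1,1,1)$ has a $1$-regular abstraction with precision $C\log\log\log n/\log\log n$ and $d\le e^{\sqrt{\log n}}$.
\item[(ii)] For small $\psi$, some network satisfying Proposition~\ref{prop:net} with quadratic supply rates and $L_h=L=1$ requires $d\ge\exp\exp(c\psi^{-2/3})$ of every $2$-regular abstraction with precision $\psi$.
\item[(iii)] If the network in (ii) must also contract Euclidean distances by the factor $1/2$ in each step, the same holds with $d\ge\exp\exp(c\log^2(1/\psi))$.
\end{itemize}
\end{corollary}

From time $J+2$ on, the outputs of \eqref{eq:cascade} depend on disjoint blocks of noise and are i.i.d. A scalar model therefore reproduces their law exactly. The lower bounds concern abstractions certified by simulation functions or simulation relations, and they show how much more such a certificate can cost than agreement of output laws.

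\section{Discussion}
We showed that Lipschitz networks with Gaussian noise and bounded inputs and outputs have abstractions whose dimension is independent of the network size and doubly exponential in the inverse precision, and that this growth cannot be avoided. Structural hypotheses such as those of \cite{LSZ} are thus unnecessary for the existence of size-independent abstractions. Some hypothesis beyond dissipativity is necessary for small ones.

The results have limits. The constants are not optimized, and the lower bounds are asymptotic. The precision is a drift per step, so the guarantees concern finite horizons. For a fixed contraction rate, a gap remains between Corollary~\ref{cor:case}(iii) and Theorem~\ref{thm:upper}. Finally, our hard examples use a general Lipschitz output map. We do not know whether networks with only scalar slope-restricted nonlinearities, certified by quadratic storage functions, admit much smaller abstractions.

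\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:net}]
Multiply the dissipation inequalities by $\mu_i$ and add them. Since $w-w'=M(y_2-y_2')$, the supply terms have a nonpositive sum. Hence the network map without input and noise is nonexpansive for $|\cdot|$. With $R=\mathsf{diag}(R_1,\dots,R_N)$, two runs from one state therefore satisfy
\[
|x(k)-x'(k)|\le\sum_{j<k}\big(|B(\nu(j)-\nu'(j))|+|R(\varsigma(j)-\varsigma'(j))|\big).
\]
As $R$ is block diagonal, $|Rv|\le\max_i\sqrt{\mu_i}\|\tilde M_i^{1/2}R_i\|_{\mathrm{op}}\|v\|$. This gives \eqref{eq:lip}.
\end{proof}

Theorem~\ref{thm:compress} needs two lemmas. For $s\ge2$, let $Q_s=\{\pm s^{-1/2}\}^s$ carry the uniform law. If $G$ is a Gaussian $p\times s$ matrix and $a,a'$ are unit vectors, then $Ga$ and $Ga'$ are Gaussian vectors with cross-covariance $\langle a,a'\rangle I$.

\begin{lemma}\label{lem:sample}
Let $\chi$ be a Borel map from $\R^p$ to a finite set $\mathcal N$. Let $0<\eta\le1/2$ and $s\ge\eta^{-4}\log^2(|\mathcal N|/\eta)$. For fixed $G$, let $\mathrm{TV}(G)$ be the total variation distance between the law of $\chi(\xi)$, with $\xi$ Gaussian, and the law of $\chi(Ga)$, with $a$ uniform on $Q_s$. Then $\EE\,\mathrm{TV}(G)\le2\eta$.
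\end{lemma}

\begin{proof}
Put $\Gamma=\log(|\mathcal N|/\eta)$, so that $\Gamma/\sqrt s\le\eta^2\le1/4$. For a fiber $A$ of $\chi$, put $\gamma_A=\PP\{\xi\in A\}$ and $\hat\gamma_A=\PP_a\{Ga\in A\}$. Then $\EE\hat\gamma_A=\gamma_A$. Let $a,a'$ be independent and $\beta=\langle a,a'\rangle$. If $\gamma_A\ge e^{-\Gamma}$, then (G1) gives
\[
\EE\hat\gamma_A^2\le\EE\,\gamma_A^{2/(1+|\beta|)}\le\gamma_A^2\,\EE e^{2\Gamma|\beta|}.
\]
The variable $\beta$ is an average of $s$ independent signs. Thus $\EE\beta^2=1/s$ and $\EE e^{4\Gamma|\beta|}\le2e^{8\Gamma^2/s}\le4$. By $e^t-1\le te^t$ and the Cauchy--Schwarz inequality,
\[
\EE e^{2\Gamma|\beta|}-1\le4\Gamma/\sqrt s\le4\eta^2.
\]
Hence $\EE(\gamma_A-\hat\gamma_A)_+=\frac12\EE|\gamma_A-\hat\gamma_A|\le\eta\gamma_A$. The remaining fibers have total Gaussian measure at most $|\mathcal N|e^{-\Gamma}=\eta$. The claim follows from $\mathrm{TV}(G)=\sum_A(\gamma_A-\hat\gamma_A)_+$.
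\end{proof}

\begin{lemma}\label{lem:count}
Use the parameters of Theorem~\ref{thm:compress}. Let $0\le j\le T$, $Q=Q_{s_1}\times\dots\times Q_{s_j}$, and $S=s_1+\dots+s_j$. Give the maps $Q\to\R^r$ the norm $\EE_a\|\cdot\|_\infty$. There is a finite set $\mathcal N$ of such maps, with $\log|\mathcal N|\le(S+2)^{3D}$, such that every $F\in\mathcal F(j,L,r)$ satisfies
\[
\EE\dist(F_G,\mathcal N)\le3\eta,\qquad F_G(a):=F(G_1a_1,\dots,G_ja_j),
\]
where the $G_t$ are independent Gaussian $p\times s_t$ matrices.
\end{lemma}

\begin{proof}
First let $g:\R^p\to\R^r$ have $L$-Lipschitz components, and let $v,v'$ be unit vectors. We claim that
\begin{equation}\label{eq:rot}
\EE\|g(Gv)-g(Gv')\|_\infty\le\tfrac\pi2\|v-v'\|\,L\sqrt{2\ell}.
\end{equation}
This is the Maurey--Pisier argument \cite{Pis}. By mollification we may assume that $g$ is smooth. Join $v$ to $v'$ by a unit-speed arc $v_t$ of a great circle, of length at most $\frac\pi2\|v-v'\|$. The Gaussian vectors $Gv_t$ and $G\dot v_t$ are independent. Given $Gv_t$, the $2r$ variables $\pm\langle\nabla g_i(Gv_t),G\dot v_t\rangle$ are centered normal with variance at most $L^2$. Their expected maximum is at most $L\sqrt{2\log(2r)}$. Integrating over $t$ proves \eqref{eq:rot}.

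Put $\rho=1-\eta^2/(\pi^2T^2L^2\ell)\in(0,1)$. Obtain $a'$ from $a\in Q$ by flipping each sign independently with probability $(1-\rho)/2$. Then $\EE\|a_t-a_t'\|^2=2(1-\rho)$. Changing one argument at a time and using \eqref{eq:rot} gives
\[
\EE\|F_G(a)-F_G(a')\|_\infty\le\pi TL\sqrt{(1-\rho)\ell}=\eta .
\]
By Jensen's inequality, the map $\bar F_G(a)=\EE_{a'}F_G(a')$ is at expected distance at most $\eta$ from $F_G$.

Expand in products of the $S$ signs. Passing from $F_G$ to $\bar F_G$ multiplies each coefficient of degree $k$ by $\rho^k$. Deleting the terms of degree above $D$ therefore changes each component by at most $\rho^D\le e^{-\ell}\le\eta/r$ in $L^2(Q)$. It changes the whole map by at most $\eta$.

Each component now has at most $W=(S+1)^D$ coefficients, all in $[-1,1]$. Rounding them toward zero to multiples of $\eta/W$ costs at most $\eta$. Let $\mathcal N$ be the set of all polynomial maps of degree at most $D$ with such coefficients. It depends on neither $F$ nor $p$. Since $2^D\ge e^\ell=2r/\eta$,
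\[
\log|\mathcal N|\le rW\log(3W/\eta)\le(2r/\eta)W^2\le(S+2)^{3D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compress}]
Set $S_T=0$ and, for $t=T,\dots,1$,
\[
s_t=(S_t+2)^{12D},\qquad S_{t-1}=S_t+s_t.
\]
Let $\mathcal N_t$ be the set from Lemma~\ref{lem:count} for $Q_{s_{t+1}}\times\dots\times Q_{s_T}$. Since $1/\eta\le2^D$, both $\eta^{-4}$ and $\log(|\mathcal N_t|/\eta)$ are at most $(S_t+2)^{4D}$. Hence Lemma~\ref{lem:sample} applies to $\mathcal N_t$ with $s=s_t$. Moreover $S_{t-1}+2\le(S_t+2)^{13D}$, so $S_0+2\le2^{(13D)^T}$ and $|\mathcal N_0|\le2^d$.

Fix $F\in\mathcal F(T,L,r)$ and independent Gaussian $p\times s_t$ matrices $G_t$. Define the trees
\[
F^t(\xi_1,\dots,\xi_t,a_{t+1},\dots,a_T)=F(\xi_1,\dots,\xi_t,G_{t+1}a_{t+1},\dots,G_Ta_T),
\]
so that $F^T=F$. Their mutual distances depend continuously on the matrices, by (N1) and (N2). We show that
\begin{equation}\label{eq:hybrid}
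\EE\,\nd(F^t,F^{t-1})\le8\eta .
\end{equation}

Fix the matrices and $\xi_{<t}$. For $\xi\in\R^p$, let $\Psi(\xi)=F^t(\xi_{<t},\xi,\cdot)$, a map on $Q_{s_{t+1}}\times\dots\times Q_{s_T}$. Note that $F^{t-1}(\xi_{<t},a_t,\cdot)=\Psi(G_ta_t)$. Let $\chi(\xi)$ be the first nearest point of $\mathcal N_t$ to $\Psi(\xi)$, and let $e(\xi)$ be its distance. Neither $\chi$ nor $e$ depends on $G_t$.

Couple $\xi_t$ and $a_t$ so that $\chi(\xi_t)\ne\chi(G_ta_t)$ has probability $\mathrm{TV}(G_t)$. When the two labels agree, $\Psi(\xi_t)$ and $\Psi(G_ta_t)$ are within $e(\xi_t)+e(G_ta_t)$ of each other. In any case they are within $1$. By \eqref{eq:nd} and (N2),
\[
\nd(F^t,F^{t-1})\le\EE_{\xi_{<t}}\big[\EE_{\xi_t}e(\xi_t)+\EE_{a_t}e(G_ta_t)+\mathrm{TV}(G_t)\big].
\]
Now average over the matrices. For every fixed $(\xi_{<t},\xi)$, Lemma~\ref{lem:count} bounds the mean of $e(\xi)$ over $G_{>t}$ by $3\eta$. Both $\xi_t$ and $G_ta_t$ are independent of $G_{>t}$, so each of the first two terms contributes at most $3\eta$. For fixed $\xi_{<t}$ and $G_{>t}$, Lemma~\ref{lem:sample} bounds the mean of the third term by $2\eta$. This proves \eqref{eq:hybrid}.

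Finally, $\EE\dist(F^0,\mathcal N_0)\le3\eta$. By (N1) and (N2), the nested distance from $F$ to $\mathcal N_0$ is at most $(8T+3)\eta\le11T\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Put $T=\lceil4/\psi\rceil$ and $\eta=\psi/(88T)$. Choose a grid $U_0\subset U$ of at most $(3L/\psi)^m$ points, and a Borel rounding $\nu\mapsto\bar\nu\in U_0$ with $\|\nu-\bar\nu\|_\infty\le\psi/(4L)$.

\emph{The function $V$.} For $x\in X$, define a tree $F_x$ with arguments $\varsigma(0),\dots,\varsigma(T-1)$. Its value lists the vectors $(1-k/T)\,y(k)$ of the runs from $x$, for all $0\le k<T$ and all input words in $U_0^k$. By \eqref{eq:lip}, $F_x\in\mathcal F(T,L,r)$ with $r\le qT|U_0|^T$. Set
\[
V(x,x')=\nd(F_x,F_{x'}).
\]
This is a pseudometric bounded by $1$. It is continuous by (N2) and dominated convergence. The entries with $k=0$ show that $V(x,x')\ge\|h(x)-h(x')\|_\infty$.

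\emph{One step.} For $\bar\nu\in U_0$ and all $x,x',\xi,\xi'$, we claim that
\begin{equation}\label{eq:step}
V\big(f(x,\bar\nu,\xi),f(x',\bar\nu,\xi')\big)\le\nd\big(F_x(\xi,\cdot),F_{x'}(\xi',\cdot)\big)+1/T.
\end{equation}
The trees $F_x$ do not depend on their last argument, so the left side is a distance between trees of depth $T-1$. An output at time $k$ from $f(x,\bar\nu,\xi)$ is an output at time $k+1$ from $x$. Its weight on the left exceeds its weight on the right by $1/T$, where the weight on the right is zero for $k=T-1$. Outputs differ by at most $1$, so (N3) gives \eqref{eq:step}.

\emph{The abstraction.} Apply Theorem~\ref{thm:compress}. For each of its trees that lies within $11T\eta$ of some $F_x$, choose one such $x$. The chosen states form a set $\hat X\subset X$ with $|\hat X|\le2^d$. Let $\Pi(x)$ be the first point of $\hat X$ with $V(x,\Pi(x))\le22T\eta=\psi/4$. The map $\Pi$ is Borel. Let $\hat\varsigma$ be Gaussian in $\R^p$, and define
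\[
\hat f(\hat x,\nu,\hat\varsigma)=\Pi\big(f(\hat x,\bar\nu,\hat\varsigma)\big),\qquad\hat h=h|_{\hat X}.
\]

By \eqref{eq:nd}, for each $(x,\hat x)$ there is a coupling with
\[
\EE\,\nd\big(F_x(\varsigma,\cdot),F_{\hat x}(\hat\varsigma,\cdot)\big)<V(x,\hat x)+\psi/4 .
\]
For a fixed coupling, both sides are continuous in $x$, so the inequality holds on an open set. Countably many of these sets cover $X\times\hat X$, which gives a Borel choice of coupling.

By \eqref{eq:lip} and (N2), $V(f(x,\nu,\varsigma),f(x,\bar\nu,\varsigma))\le\psi/4$. The triangle inequality and \eqref{eq:step} now yield
\[
\EE\,V\big(f(x,\nu,\varsigma),\hat f(\hat x,\nu,\hat\varsigma)\big)\le\frac\psi4+\Big(V(x,\hat x)+\frac\psi4+\frac1T\Big)+\frac\psi4\le V(x,\hat x)+\psi .
\]
Thus $\widehat\Sigma$ has precision $\psi$. Finally, $\ell\le CmT\log(2qL/\psi)$ in \eqref{eq:D}. Hence $13D\le(2mqL/\psi)^C$, and $\log d\le(13D)^{T+1}\le(2mqL/\psi)^{C/\psi}$.
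\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
View $z_j$ as a tensor with one factor of dimension $K_0$ and $b_i$ factors of dimension $p_i$ for each $i\le j$. By (G3) and $p_{i+1}\ge2p_i$, we have $\EE\|z_j\|_{\inj}\le\sqrt{K_0}+4b_j\sqrt{p_j}$. Call $\xi$ \emph{good} if, for every $1\le j\le J$, all blocks of $\xi_j$ have norm at least $\sqrt{p_j}/2$ and
\[
\|z_j\|_{\inj}\le\sqrt{K_0}+5b_j\sqrt{p_j}.
\]
The injective norm is $1$-Lipschitz. By (G2) and (G4), the probability that $\xi$ is not good is at most $\sum_j(e^{-p_j/2}+p_je^{-p_j/4})\le e^{-400}$.

Let $\xi,\xi'$ be good. Reading products from left to right as successive contractions, we have
\[
z_0-z_0'=(z_J-z_J')a_J'\cdots a_1'+\sum_{j=1}^Jz_j(a_j-a_j')a_{j-1}'\cdots a_1'.
\]
The first term has norm at most $\|\xi_{J+1}-\xi_{J+1}'\|$. In the $j$th summand, change the factors of $a_j$ one at a time. Normalization is $(4/\sqrt{p_j})$-Lipschitz on vectors of norm at least $\sqrt{p_j}/2$. The summand therefore has norm at most
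\[
\|z_j\|_{\inj}\,\frac{4\sqrt{b_j}}{\sqrt{p_j}}\,\|\xi_j-\xi_j'\|\le C_1b^{3/2}\|\xi_j-\xi_j'\|,\qquad C_1:=4(\sqrt{K_0}+5).
\]
The map $\varphi$ is $1$-Lipschitz in $z$ and $2$-Lipschitz in $u$, and $\Phi$ is $\frac12$-Lipschitz. So $\tilde y$ has the asserted Lipschitz bound on the good set. Extend it from that set by McShane's theorem, for the metric $\sum_j\|\xi_j-\xi_j'\|$, and truncate the extension to $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix one abstract input and write $\hat x^+=\hat f(\hat x,\hat\nu,\hat\varsigma)$. Let $u$ be uniform on $[0,1]$. For $z\in\R^{K_j}$ and $\hat x\in\hat X$, define
\begin{align*}
\Delta_0(z,\hat x)&=4K_0\inf\EE\big|\varphi(z,u)-\hat h(\hat x^+)/\theta\big|,\\
\Delta_j(z,\hat x)&=\inf\EE\,\Delta_{j-1}(za_j,\hat x^+),\qquad1\le j\le J.
\end{align*}
The infima are over the couplings of $\hat\varsigma$ with $u$ and with $a_j$, respectively.

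\emph{Step 1: Lipschitz bounds.} The tent functions in $\varphi$ are nonzero on disjoint intervals, and $\int\mathsf t=1/4$. Hence
\begin{equation}\label{eq:tent}
4K_0\,\EE|\varphi(z,u)-\varphi(z',u)|=\frac1{K_0}\sum_i|\sigma(z^{(i)})-\sigma(z'^{(i)})|\le\frac{\|z-z'\|}{\sqrt{K_0}}.
\end{equation}
Since $\EE a_ja_j^T=p_j^{-b_j}I$, we also have $\EE\|(z-z')a_j\|\le\sqrt{K_{j-1}/K_j}\,\|z-z'\|$. Compare the infima using the same coupling. By induction and Definition~\ref{def:reg},
\begin{equation}\label{eq:Dlip}
|\Delta_j(z,\hat x)-\Delta_j(z',\hat x')|\le\frac{\|z-z'\|}{\sqrt{K_j}}+\frac{4K_0\Lambda^{j+2}}{\theta}\|\hat x-\hat x'\|_\infty .
\end{equation}
In particular, all the integrands are measurable.

\emph{Step 2: every abstract state is far from a typical tensor.} We prove that, for every $\hat x$ and Gaussian $z$,
\begin{equation}\label{eq:mean}
\EE\,\Delta_j(z,\hat x)\ge0.3-\sum_{i=1}^jp_i^{-1/2}\ge0.2 .
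\end{equation}
The second inequality follows from $p_1=2^{11}$ and $p_{i+1}\ge2p_i$.

Let $j=0$. The map $\varphi(z,\cdot)$ is nondecreasing, so it is the quantile function of the law of $\varphi(z,u)$. The left side of \eqref{eq:tent} is therefore $4K_0$ times the $1$-Wasserstein distance between the two laws. By the triangle inequality it is at most $\Delta_0(z,\hat x)+\Delta_0(z',\hat x)$. For independent Gaussian $z,z'$, this gives
\[
2\,\EE\Delta_0(z,\hat x)\ge\EE|\sigma(z^{(1)})-\sigma(z'^{(1)})|\ge\EE|\sigma(z^{(1)})|>0.6 .
\]

For the inductive step, write $K=K_{j-1}$ and $p=p_j$, so that $b_j\le p$ and $p^4\le K$. Let $\mathcal A$ be the set of tensor products of $b_j$ unit vectors of $\R^p$. Whatever the coupling, $a_j$ lies in $\mathcal A$, and so
\begin{equation}\label{eq:min}
\Delta_j(z,\hat x)\ge\EE_{\hat\varsigma}\min_{a\in\mathcal A}\Delta_{j-1}(za,\hat x^+).
\end{equation}
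Fix $\hat x^+$ and put $g=\Delta_{j-1}(\cdot,\hat x^+)$. This function is $K^{-1/2}$-Lipschitz. Denote its Gaussian mean by $\bar g$.

Take a $p^{-2}$-net of the unit sphere of $\R^p$ with at most $(3p^2)^p$ points. Its tensor products form a set $\mathcal A_0\subset\mathcal A$ with $\log|\mathcal A_0|\le p^2\log(3p^2)$. Each $za$ is a Gaussian vector, so (G2) gives
\[
\EE\min_{a\in\mathcal A_0}g(za)\ge\bar g-\sqrt{2\log|\mathcal A_0|/K}\ge\bar g-\frac{\sqrt{2\log(3p^2)}}{p}.
\]
Now view $z$ as a tensor in $\R^K\otimes(\R^p)^{\otimes b_j}$. By (G3), $\EE\|z\|_{\inj}\le\sqrt K+b_j\sqrt p\le2\sqrt K$. Moving each factor of $a\in\mathcal A$ to the net changes $g(za)$ by at most $K^{-1/2}\|z\|_{\inj}\,b_j/p^2$. This bound does not depend on $a$ and has mean at most $2/p$. Since $p\ge2^{11}$,
\[
\EE\min_{a\in\mathcal A}g(za)\ge\bar g-\frac{2+\sqrt{2\log(3p^2)}}p\ge\bar g-p^{-1/2}.
\]
The induction hypothesis bounds $\bar g$ for every $\hat x^+$. Thus \eqref{eq:min} and Fubini's theorem prove \eqref{eq:mean}.

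Combining \eqref{eq:Dlip}, \eqref{eq:mean}, and (G2), we obtain
\begin{equation}\label{eq:rare}
\PP\{\Delta_J(z,\hat x)\le0.05\}\le e^{-K_J/100}\qquad\text{for every fixed }\hat x.
\end{equation}

\emph{Step 3: the abstract state is close to the actual tensor.} Run the two systems from the pair in \eqref{eq:small}, with the couplings given by the SSF. Conditionally on the joint past, each noise has its own law. In particular the concrete noises remain i.i.d. Put $\xi_j=\varsigma^j(J+1-j)$ for $0\le j\le J+1$. Then $y(J+2)=\theta H(\xi)$. By \eqref{eq:ssf1}, \eqref{eq:ssf2}, and \eqref{eq:small}, $\EE|y(J+2)-\hat y(J+2)|\le c_0\theta$. Lemma~\ref{lem:H} then gives
\[
4K_0\,\EE|\tilde y-\hat y(J+2)/\theta|\le4K_0(c_0+e^{-400})\le0.01 .
\]
At time $k=J+1-j$, the tensor $z_j$ is determined by the past. The next pair of noises provides a coupling of $\hat\varsigma$ with $a_j$ if $j\ge1$, and with $u=\Phi(\xi_0)$ if $j=0$. Conditioning on the past and using the definitions of the $\Delta_j$, we get
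\[
\EE\Delta_J(z_J,\hat x(1))\le\EE\Delta_{J-1}(z_{J-1},\hat x(2))\le\dots\le\EE\Delta_0(z_0,\hat x(J+1))\le0.01 .
\]

\emph{Step 4: counting.} By Markov's inequality, $\Delta_J(z_J,\hat x(1))\le0.04$ with probability at least $3/4$. By Definition~\ref{def:reg}, $\hat x(1)$ lies in a fixed cube of side $8\Lambda$ with probability at least $3/4$. Cover this cube by cubes of side $\theta/(400K_0\Lambda^{J+2})$, and choose a point of $\hat X$ in each one that meets $\hat X$. This gives a deterministic set $\mathcal Z$ with $|\mathcal Z|\le(C\Lambda^{J+3}/\theta)^d$.

By \eqref{eq:Dlip}, with probability at least $1/2$ some $\hat x\in\mathcal Z$ satisfies $\Delta_J(z_J,\hat x)\le0.05$. A union bound in \eqref{eq:rare} gives
\[
\tfrac12\le(C\Lambda^{J+3}/\theta)^d\,e^{-K_J/100}.
\]
Taking logarithms completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A finite abstraction with $d$ bits of state is $1$-regular of dimension $d$. Hence both upper bounds follow from Theorem~\ref{thm:upper}, and it suffices to prove the lower bound for $d^*$.

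Take $\lambda=1$, $\theta=1/C_1$, $b=\lfloor L^{2/3}\rfloor$, and $J=\lfloor c_0\theta/\psi\rfloor-3$. The system \eqref{eq:cascade} lies in $\mathcal C(L,1,1)$, and any abstraction with precision $\psi$ satisfies \eqref{eq:small}. For small $\psi$ we have $(6/5)^{J/2}\ge1/\psi\ge\log b$. By \eqref{eq:growth}, $b_j=b$ for all $j>J/2$, and therefore
\begin{equation}\label{eq:loglog}
\log\log K_J\ge\frac J2\log(1+b/5).
\end{equation}
The right side is at least $c\psi^{-1}\log L$. Theorem~\ref{thm:lower} gives $d\ge cK_J/J\ge\sqrt{K_J}$ for small $\psi$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ltl}]
Take $\hat x=\Pi(x)$. Given a policy for either system, run both systems with the input it prescribes and the couplings of Theorem~\ref{thm:upper}. Given the joint past and the current input, the other system moves according to its own transition kernel. Its trajectory therefore has the law produced by a randomized history-dependent policy, namely the conditional law of the input given that system's history.

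The process $V(x(k),\hat x(k))+(T_d-k)\psi$, for $0\le k\le T_d$, is a nonnegative supermartingale with initial value at most $(T_d+1)\psi=\varepsilon\delta$. By the maximal inequality and \eqref{eq:ssf1}, the two output trajectories are at distance less than $\varepsilon$ with probability at least $1-\delta$. On this event, $\hat y\in\mathsf A^\varepsilon$ implies $y\in\mathsf A$, and $y\in\mathsf A$ implies $\hat y\in\mathsf A^{-\varepsilon}$. Taking suprema over policies gives both inequalities.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:case}]
(i) Take $b=\lambda=1$ and $\theta=1/C_1$, and let $J\to\infty$. Then $K_J\le n\le2(J+2)K_J$, and $J\le C\log\log n$ by \eqref{eq:growth}. Precision $c/\log\log n$ thus implies \eqref{eq:small}, and Theorem~\ref{thm:lower} gives the lower bound. For the second statement, Theorem~\ref{thm:upper} gives $\log\log d\le\frac12\log\log n$ when the constant in the precision is large enough.

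(ii) The output map of \eqref{eq:cascade} is $1$-Lipschitz in the Euclidean norm for
\[
\theta=\frac{\lambda^{J+1}}{C_1b^{3/2}\sqrt{J+2}}.
\]
Take $b=\lambda=1$ and $J=\lfloor c'\psi^{-2/3}\rfloor$. For a small absolute constant $c'$ we have $(J+3)\psi\le c_0\theta$. Theorem~\ref{thm:lower} gives $d\ge\sqrt{K_J}$ for small $\psi$, and \eqref{eq:growth} completes the argument.

(iii) Use the same formula for $\theta$ with $\lambda=1/2$, $b=\lfloor\psi^{-1/4}\rfloor$, and $J=\lfloor\frac14\log_2(1/\psi)\rfloor$. Then $\theta\ge c\psi^{5/8}/\sqrt{J+2}$, so $(J+3)\psi\le c_0\theta$ for small $\psi$. Also $\log b\le J+1\le(6/5)^{J/2}$ for small $\psi$, so \eqref{eq:loglog} holds. Its right side is at least $c\log^2(1/\psi)$, and again $d\ge\sqrt{K_J}$.
\end{proof}

\end{document}
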